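# Fair Lotteries Are the Only Obstacle to Continuous Submeasures with Oligomorphic Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study measures of uncertainty that are continuous, are invariant under a group of symmetries, and obey the laws of upper probability on every algebra with at most $k$ atoms, for a fixed $k\ge3$. We assume that the group is oligomorphic, as it is for exchangeable sequences and arrays. We give a sound and complete axiomatization of the assertions that a propositional formula has likelihood zero. Its only nontrivial rule forbids a fair lottery with infinitely many tickets. More generally, we characterize the countable sets of requirements that Borel events be null or non-null that such a measure can meet. The axiomatization is not complete for probability, or for continuous upper probability with all of its laws.

## 1 INTRODUCTION

Many judgments of uncertainty come from symmetry: events that differ only by a relabeling should be equally likely. On an infinite space we usually also want continuity, the nonadditive counterpart of countable additivity. The two demands can conflict. Suppose that exactly one of the tickets $1,2,3,\ldots$ will win, and that nothing distinguishes one ticket from another. The event that a ticket beyond the $n$th wins shrinks to the empty set, so continuity and symmetry give each ticket likelihood 0. Subadditivity and continuity then give the sure event likelihood 0. This is de Finetti's fair lottery. The argument does not use additivity, so passing to upper probabilities does not help.

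Is this the only way the conflict can arise? The answer depends on which laws we impose. Halpern and Pucella [2001] show that the familiar inclusion-exclusion properties do not characterize upper probability. They axiomatize it using an infinite family of cover inequalities due to Anger and Lembcke [1985]. Continuity plays no role in their logic, because satisfiable formulas have finite models. An infinite group of symmetries removes that protection, and under the whole family of inequalities there are conflicts that involve no lottery.

We show that these further conflicts disappear if the laws are imposed only on algebras with at most $k$ atoms, however large $k$ is. We assume that the group is *oligomorphic*: up to symmetry, the copies of finitely many formulas can be placed relative to each other in only finitely many ways. Under this assumption, a rule forbidding fair lotteries, together with the obvious rules for null events, derives every formula that is forced to be null (Theorem 3.1). In particular, every possible formula can be given positive likelihood exactly when none has infinitely many mutually exclusive copies. The result extends to countably many Borel events, provided that approximate lotteries are forbidden too (Theorem 3.2).

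The closest classical result is that of Hajian and Kakutani [1964], extended to groups by Hajian and Ito [1969]. There, the absence of lotteries (weakly wandering sets) yields an invariant probability, but a measure with the right null sets is assumed at the outset. We start with no measure. Hrushovski [2012] made the absence of lotteries an axiom for ideals of formulas, called S1, and such ideals need not come from invariant measures [Chernikov et al. 2023]. Over a countable $\omega$-categorical structure, S1 is closure under our rule, by Ramsey's theorem. Thus Theorem 3.1 shows that every proper invariant S1 ideal there is the null ideal of an invariant continuous submeasure. In the theory of imprecise probability, the tension between symmetry and continuity was studied for stationary processes by Kumar and Fine [1985] and Grize and Fine [1987].

Our models cannot in general be obtained from measures. The existence of any continuous submeasure not equivalent to a measure was Maharam's [1947] problem, solved by Talagrand [2008] using ideas of Roberts [1991] and Farah [2004]. Talagrand's example and its variants [Perović and Veličković 2018] live on a particular product of finite sets, where each clopen set has finitely many symmetric copies. We adapt their method to an arbitrary oligomorphic action, and recover the negative answer to Maharam's problem as a special case.

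Section 2 relates the laws of upper probability to submeasures. Section 3 presents the logic and states the theorems. Section 4 proves soundness and reduces completeness to a construction, which is carried out in Section 5. Section 6 gives two applications.

## 2 CONTINUITY AND THE LAWS OF UPPER PROBABILITY

Fix a countable set $\Phi_0$ of primitive propositions and a consistent propositional theory. Let $\Omega$ be the compact space of truth assignments satisfying the theory. The events $[\![\varphi]\!]$ defined by formulas form the countable algebra $\mathcal A$ of clopen sets. Let $\Sigma$ be the $\sigma$-algebra of Borel sets.

A *submeasure* on an algebra is a real-valued, monotone, subadditive function $\nu$ with $\nu(\emptyset)=0$. It is *exhaustive* if $\nu(E_i)\to0$ for every disjoint sequence $(E_i)$. A submeasure on $\Sigma$ is *continuous* if $\nu(B_i)\to0$ whenever $B_i\downarrow\emptyset$. It is then exhaustive, countably subadditive, and continuous along all monotone sequences.

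An *upper probability measure* is the pointwise supremum of a nonempty set of finitely additive probability measures. Call $v:\Sigma\to[0,1]$ *$k$-coherent* if its restriction to every subalgebra with at most $k$ atoms is an upper probability measure. A valid formula of Halpern and Pucella's logic with at most $\log_2k$ primitive propositions then holds for $v$, whichever Borel events the propositions denote. So any finite set of valid laws follows from $k$-coherence for some $k$. For $k\ge3$, a $k$-coherent function is a submeasure. Up to rescaling, the converse holds.

**Proposition 2.1:** *Let $\nu$ be a continuous submeasure with $\nu(\Omega)>0$, let $k\ge3$, and put $u=\min(1,k\nu/\nu(\Omega))$. Then $v=u^{1/k^2}$ is continuous and $k$-coherent, and has the same null sets as $\nu$.*

**Proof:** Only coherence needs proof. Fix an algebra with at most $k$ atoms and a member $A$. We need a probability $\mu\le v$ on this algebra with $\mu(A)=v(A)$. Some atom $e$ has $u(e)=1$. If $u(A)=0$, put all the mass on $e$.

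Otherwise write $\rho(B)=u(B)/u(A)$ for $B\subseteq A$, and choose an atom $a\subseteq A$ with $\rho(a)\ge1/k$. Give each other atom $b\subseteq A$ the mass $v(A)\rho(b)/k$, and give the remainder of $v(A)$ to $a$. If $B\subseteq A\setminus a$, then $\mu(B)\le v(A)\rho(B)\le v(B)$. The derivative of $x^{1/k^2}$ is at most $1/k$ on $[1/k,1]$, so if $a\subseteq B\subseteq A$, then
$$v(A)-v(B)\le v(A)(1-\rho(B))/k\le\mu(A\setminus B).$$
Again $\mu(B)\le v(B)$. Finally, if $v(A)<1$, then $e$ is disjoint from $A$, and we give it the mass $1-v(A)$. This is harmless because $v=1$ on sets containing $e$. ∎

We use the following standard extension result (see [Talagrand 2008]).

**Lemma 2.2:** *An exhaustive submeasure $\nu$ on $\mathcal A$ extends to a continuous submeasure on $\Sigma$, invariant under every homeomorphism that preserves $\nu$.*

**Proof:** Define $\nu$ on an open set as the supremum over its clopen subsets, and on any set as the infimum over its open supersets. By compactness, this extension is countably subadditive. By exhaustivity, every open $U$ has clopen subsets $C$ with $\nu(U\setminus C)$ arbitrarily small.

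The sets that can be approximated arbitrarily well by clopen sets form an algebra. Given members $B_i$, choose clopen $C_i$ with $\sum_i\nu(B_i\triangle C_i)\le\epsilon$. Applying the previous observation to $\bigcup_iC_i$ gives $\nu(\bigcup_iB_i\setminus\bigcup_{i\le n}B_i)\le2\epsilon$ for large $n$. So this algebra is a $\sigma$-algebra, and $\nu$ is continuous on it. ∎

## 3 THE LOGIC

Fix a group $G$ of homeomorphisms of $\Omega$. A *copy* of $A$ is a set $gA$ with $g\in G$. A formula is a copy of another if this holds for the events they define. We call $G$ *oligomorphic* if, for all $A_1,\ldots,A_n\in\mathcal A$, it has finitely many orbits on $GA_1\times\cdots\times GA_n$.

This holds if $G$ permutes $\Phi_0$ with finitely many orbits on each $\Phi_0^n$, as for exchangeable sequences, graphs, and arrays. It also holds if every member of $\mathcal A$ has finitely many copies. It does not hold for the shift on $\{0,1\}^{\mathbb Z}$.

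An *assertion* has the form $l(\varphi)=0$. A *$k$-model* is a $G$-invariant, continuous, $k$-coherent function $v$ on $\Sigma$. It satisfies $l(\varphi)=0$ if $v([\![\varphi]\!])=0$. The system $\mathbf{AX}^{lot}$ consists of the following axiom and rules.

**N1.** $l(\mathit{false})=0$.

**N2.** From $l(\varphi)=0$ and $l(\varphi')=0$ infer $l(\chi)=0$, if $[\![\chi]\!]\subseteq[\![\varphi\vee\varphi']\!]$.

**N3.** From $l(\varphi)=0$ infer $l(\varphi')=0$, if $\varphi'$ is a copy of $\varphi$.

**Lot.** From $l(\varphi_i\wedge\varphi_j)=0$ for all $i<j$ infer $l(\varphi)=0$, if $\varphi_1,\varphi_2,\ldots$ is an infinite sequence of copies of $\varphi$.

When $G$ is oligomorphic, each instance of **Lot** has only finitely many premises up to **N3**.

**Theorem 3.1:** *Let $G$ be oligomorphic, let $k\ge3$, and let $\Gamma$ be a set of assertions. An assertion is provable from $\Gamma$ in $\mathbf{AX}^{lot}$ iff it holds in every $k$-model of $\Gamma$. If $l(\mathit{true})=0$ is not provable, then some $k$-model satisfies exactly the provable assertions.*

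To treat events such as limit laws, let $\psi$ be an invariant submeasure on $\mathcal A$, with no continuity assumed. A set is *$\psi$-null* if it can be covered by sequences $Z_n\in\mathcal A$ with $\sum_n\psi(Z_n)$ arbitrarily small. It is *$\psi$-positive* if it contains a set $C\setminus\bigcup_nZ_n$, where $C,Z_n\in\mathcal A$ and $\sum_n\psi(Z_n)<\psi(C)$.

An *approximate lottery* for $\psi$ is a sequence $B_t\in\mathcal A$ such that

1. $\psi(B_s\triangle B_t)\to0$ as $s,t\to\infty$;
2. $\lim_t\psi(B_t)>0$;
3. there are $g_{t,1},\ldots,g_{t,t}\in G$ with $\max_{i<j}\psi(g_{t,i}B_t\cap g_{t,j}B_t)\to0$.

Informally, the $B_t$ converge to a single non-null event that has arbitrarily many almost exclusive copies.

**Theorem 3.2:** *Let $G$ be oligomorphic and let $k\ge3$. Let $\Sigma_0,\Sigma_+\subseteq\Sigma$ be countable, with $\Omega\in\Sigma_+$. The following are equivalent.*

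*(a) Some $k$-model vanishes on $\Sigma_0$ and is positive on $\Sigma_+$.*

*(b) Some invariant continuous submeasure vanishes on $\Sigma_0$ and is positive on $\Sigma_+$.*

*(c) There is an invariant submeasure $\psi$ on $\mathcal A$ with no approximate lottery, such that the members of $\Sigma_0$ are $\psi$-null and those of $\Sigma_+$ are $\psi$-positive.*

Continuity constrains every decreasing sequence of events. The theorem says that its consequences for countably many null and non-null events are already captured by a condition on the copies of one event at a time.

## 4 SOUNDNESS AND COMPLETENESS

From now on $G$ is oligomorphic. We begin with a compactness property.

**Lemma 4.1:** *Let $B_1,B_2,\ldots\in\mathcal A$. Consider a $G$-invariant collection of tuples $(C_1,\ldots,C_n)$, with $C_i$ a copy of $B_i$, that is closed under initial segments and has members of every length. Then it contains all initial segments of some infinite sequence.*

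**Proof:** The orbits of the tuples form an infinite, finitely branching tree, which has an infinite branch. A representative of each orbit on the branch can be moved by $G$ so that it extends the preceding representative. ∎

Conditions (a) and (b) of Theorem 3.2 are equivalent by Proposition 2.1. The next result is the soundness direction.

**Proposition 4.2:** *In Theorem 3.2, (b) implies (c).*

**Proof:** Let $\psi$ be the restriction to $\mathcal A$ of the submeasure $\nu$ in (b). Every Borel set lies between a closed $K$ and an open $U$ with $\nu(U\setminus K)$ arbitrarily small. Indeed, as for measures, the sets with this property form a $\sigma$-algebra. By continuity, every open $U$ is a union of clopen sets with total value at most $\nu(U)+\epsilon$. Hence $\nu$-null sets are $\psi$-null.

A $\nu$-positive set contains a closed $\nu$-positive set $K$. Choose a clopen $C\supseteq K$ with $\nu(C\setminus K)$ small, and decompose $C\setminus K$ as above. This shows that the set is $\psi$-positive.

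Suppose that $(B_t)$ is an approximate lottery with $\lim\psi(B_t)=\beta$. Put $\eta_i=2^{-i-4}\beta$. Passing to a subsequence, assume that $\psi(B_i\triangle B_t)\le\eta_i$ for $t\ge i$. For each $n$, taking $C_i=g_{t,i}B_i$ with $t$ large gives
$$\psi(C_i\cap C_j)\le3\eta_i\qquad(i<j\le n).$$
Lemma 4.1 gives an infinite sequence with this property. The disjoint sets $C_j\setminus\bigcup_{i<j}C_i$ then have value at least $\beta-\eta_j-3\sum_i\eta_i>\beta/2$, contradicting exhaustivity. ∎

For the converse, we use the absence of lotteries in the following form. Give $\mathcal A$ the pseudometric $d(A,B)=\inf_{g\in G}\psi(A\triangle gB)$.

**Lemma 4.3:** *Suppose that $\psi$ has no approximate lottery, $\mathcal K\subseteq\mathcal A$ is totally bounded for $d$, and $\gamma>0$. Then there are $R$ and $\gamma'>0$ such that, among any $R$ members of $\mathcal K$ with value greater than $\gamma$, two have an intersection with value greater than $\gamma'$.*

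**Proof:** Suppose not. For each $t$, split $\mathcal K$ into finitely many parts of diameter less than $1/t$. Some part contains $t$ sets with value greater than $\gamma$ whose pairwise intersections have value at most $1/t$. Let $B_t$ be one of them. Each of the $t$ sets is within $1/t$ of a copy of $B_t$, and these copies have pairwise intersections with value at most $3/t$.

By total boundedness, pass to a subsequence whose consecutive $d$-distances are summable. Replace its terms successively by copies so that the values of consecutive symmetric differences are summable. The result is an approximate lottery. ∎

Section 5 proves that (c) implies (b). We first show how Theorem 3.1 follows.

**Proof of Theorem 3.1:** **N1**–**N3** are clearly sound. Under the premises of **Lot**, the disjoint events $[\![\varphi_j]\!]\setminus\bigcup_{i<j}[\![\varphi_i]\!]$ all have the same value as $[\![\varphi]\!]$. By exhaustivity, that value is 0.

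For completeness, let $\mathcal I\subseteq\mathcal A$ be the invariant ideal of provably null events. If $\Omega\in\mathcal I$, everything is provable. Otherwise let $\psi$ be 0 on $\mathcal I$ and 1 elsewhere. An approximate lottery for $\psi$ would eventually be equal, modulo $\mathcal I$, to a fixed $B\notin\mathcal I$. This $B$ would have arbitrarily many copies with pairwise intersections in $\mathcal I$. By Lemma 4.1 it would have infinitely many, contradicting **Lot**. Now apply Theorem 3.2 with $\Sigma_0=\mathcal I$ and $\Sigma_+=\mathcal A\setminus\mathcal I$. ∎

## 5 THE CONSTRUCTION

The plan is to declare an event small if it misses many large events at successive scales. This idea is due to Roberts [1991]. Measuring largeness by a submeasure, and splitting covers at their median scale, come from Farah [2004] and Talagrand [2008]. Their arguments treat the finitely many atoms at each scale one at a time. That is not possible here, because an invariant scale usually contains infinitely many events; we use a maximum family of incompatible events instead. We also replace Talagrand's backward induction by a recursion on intervals, with logarithmic weights reminiscent of [Schlumprecht 1991].

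Fix $\psi$ as in (c). In a witness of positivity, the sum can be made arbitrarily small by subtracting the first few sets from $C$. We can therefore merge all the witnesses into one sequence $Z_1,Z_2,\ldots\in\mathcal A$, with $\sum_n\psi(Z_n)<\infty$, such that:

**Z1.** Every member of $\Sigma_0$ is contained in $\limsup_nZ_n$.

**Z2.** Every member of $\Sigma_+$ contains a set $C\setminus\bigcup_{n\in I}Z_n$, where $C\in\mathcal A$ and $\sum_{n\in I}\psi(Z_n)<\psi(C)$.

*Scales*

Enumerate $\mathcal A$ as $A_1,A_2,\ldots$. Start with $\gamma_0=1$, $t_{-1}=0$, and $\mathcal D_{-1}=\emptyset$. For $m=0,1,\ldots$, do the following.

1. Choose $t_m>t_{m-1}$ with $\sum_{n>t_m}\psi(Z_n)\le2^{-m-3}\gamma_m$. Put $W_m=\bigcup_{t_{m-1}<n\le t_m}Z_n$.
2. Let $\mathcal C_m$ consist of $\mathcal D_{m-1}$ and all copies of members of the algebra generated by $A_1,\ldots,A_m,Z_1,\ldots,Z_{t_m}$. Let $\mathcal D_m$ consist of the Boolean combinations of at most $8^m$ members of $\mathcal C_m$. Both are finite unions of orbits.
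3. Let $\mathcal K_m$ consist of the sets obtained from a member of $\mathcal D_m$ by removing at most $2^{m+1}$ copies of $\bigcup_{t_m<n\le t}Z_n$, for some $t$. Apply Lemma 4.3 to $\mathcal K_m$ and $\gamma_m/2$, and put $\gamma_{m+1}=\min(\gamma',\gamma_m/4)$.

The lemma applies in step 3 because $\mathcal K_m$ is totally bounded. Replacing $t$ by $\min(t,T)$ moves a member by at most $2^{m+1}\sum_{n>T}\psi(Z_n)$, and the members with $t\le T$ fall into finitely many orbits.

By step 1,
$$\psi(Y)\le\gamma_m/4\quad\text{if $Y$ is a union of at most $2^{m+1}$ copies of $W_{m+1}$.}\tag{1}$$

An *$m$-condition* is a set $a\in\mathcal D_m$ with $\psi(a)>\gamma_m$. A *trimmed $m$-condition* is a set $a\setminus Y$, where $a$ is an $m$-condition and $Y$ is as in (1). It belongs to $\mathcal K_m$, has value greater than $3\gamma_m/4$, and is an $(m+1)$-condition.

Two trimmed $m$-conditions are *compatible* if their intersection is an $(m+1)$-condition. The intersection always lies in $\mathcal D_{m+1}$, since $2+2^{m+2}\le8^{m+1}$. So step 3 gives:
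$$\text{for each $m$, pairwise incompatible families of trimmed $m$-conditions have bounded size.}\tag{2}$$

*Targets and blocks*

Put $c=1/8$ and $\delta=1/256$. An *interval* is a set of integers $(m,n]$ with $0\le m<n$. We define targets and two kinds of weighted *blocks*.

- A *speck* of level $j\ge1$ is a copy of $W_j$, with weight $2^{-j}$. It is *inside* an interval $J$ if $j\in J$.
- A *miss* of length $N\ge2$ is a list $(J_1,H_1),\ldots,(J_N,H_N)$, where $J_1<\cdots<J_N$ are disjoint intervals and each $H_i$ is a $J_i$-target. It denotes the event $\Omega\setminus\bigcup_iH_i$ and has weight $1/\log_2N$. It is *inside* $J$ if every $J_i\subseteq J$.

Families $\mathcal F$ of blocks are always finite, with repetitions allowed. Write $w(\mathcal F)$ for their total weight and $\bigcup\mathcal F$ for the union of their events.

An *$(m,n]$-target* is a set $H\in\mathcal C_n$ such that
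$$\psi\Big((a\cap H)\setminus\bigcup\mathcal F\Big)>\gamma_n$$
for every $m$-condition $a$ and every family $\mathcal F$ inside $(m,n]$ with $w(\mathcal F)\le\delta$. This is a legitimate recursion on $n-m$, because the intervals of a miss inside $(m,n]$ are strictly shorter than $(m,n]$. By induction, all these notions are $G$-invariant.

A family is *above $m$* if it is inside some $(m,n]$. For $B\in\mathcal A$, define
$$\nu_m(B)=\inf\Big\{w(\mathcal F):\mathcal F\text{ is above }m,\ B\subseteq\bigcup\mathcal F\Big\},$$
with $\inf\emptyset=\infty$. Each $\nu_m$ is invariant, monotone, and subadditive. Our submeasure will be $\min(1,\nu_0)$.

We use two observations repeatedly. First, if we *shorten* a miss of length $N\ge4$ by keeping at least $\sqrt N$ of its pairs, its event grows and its weight at most doubles. Second,
$$(B\cap H)\setminus\bigcup\mathcal F\in\mathcal D_n\quad\text{if }B,H\in\mathcal C_n,\ \mathcal F\text{ is inside }(0,n],\ w(\mathcal F)\le1.\tag{3}$$
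Indeed, such a family has at most $2^n$ blocks, each a Boolean combination of at most $n$ members of $\mathcal C_n$, and $2+n2^n\le8^n$.

*The construction does not collapse*

**Lemma 5.1:** *If $a$ is an $m$-condition and $\mathcal F$ is inside $(m,n]$ with $w(\mathcal F)\le c$, then $\psi(a\setminus\bigcup\mathcal F)>\gamma_n$. In particular, $\nu_m(a)\ge c$.*

**Proof:** List the misses of $\mathcal F$ as $X_1,X_2,\ldots$, with lengths $N_1\le N_2\le\cdots$. Since $j/\log_2N_j\le c$, we have $N_j\ge2^{8j}$.

We choose disjoint intervals in rounds, and assign blocks to them. For each unassigned miss $X_j$, let $L_j$ be the set of its intervals that are disjoint from all intervals chosen so far. Each round assigns the unassigned miss of least index, and leaves every miss that stays unassigned with at least a quarter of its current intervals. Thus, as long as $X_j$ is unassigned,
$$|L_j|\ge N_j/4^{j-1}\ge4N_j^{3/4}\ge256.$$

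Here is one round. Let $X_i$ be the unassigned miss of least index. The *guests* of $J\in L_i$ are the specks with level in $J$, and the other unassigned misses $X_j$ for which more than half of the intervals in $L_j$ are contained in $J$. No block is a guest of two members of $L_i$. So we can choose $J\in L_i$ whose guests have total weight at most $c/256$. Assign $X_i$ and these guests to $J$.

Shorten each guest miss to its intervals contained in $J$; at least $\sqrt{N_j}$ remain. Together with the guest specks, this gives a family $\mathcal G_J$ inside $J$ that covers the guests and has weight at most $c/128\le\delta$. A miss $X_j$ that stays unassigned loses at most $|L_j|/2$ intervals contained in $J$, and at most two others that meet $J$. At least a quarter remain, as required.

When all misses are assigned, partition $(m,n]$ into the chosen intervals and singletons. Starting with $a$, go through the pieces from left to right. On reaching a piece $(m',n']$ we hold an $m'$-condition $a'$.

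If the piece is a chosen interval $J$, let $H$ be the $J$-target of the miss $X_i$ from which $J$ was chosen. Replace $a'$ by $(a'\cap H)\setminus\bigcup\mathcal G_J$. By (3) and the definition of target, this is an $n'$-condition. It avoids every block assigned to $J$. If the piece is a remaining singleton, remove the specks of $\mathcal F$ at that level. The result is a trimmed $m'$-condition, and hence an $n'$-condition.

We finish with an $n$-condition contained in $a\setminus\bigcup\mathcal F$. ∎

*Truncating covers*

Suppose that $\mathcal F$ is inside $(m,n]$ and $w(\mathcal F)\le c/2$. Split each miss of length $N$ into a lower half, consisting of its first $\lceil N/2\rceil$ pairs, and an upper half. Both are shortenings. The *level* of the miss is the right endpoint of the last interval of its lower half.

Let $\mathcal F_{\le\ell}$ consist of the blocks of level at most $\ell$, with misses replaced by their lower halves. Let $\mathcal F_{>\ell}$ consist of the other blocks, with misses replaced by their upper halves. Each has weight at most $2w(\mathcal F)$, and together they cover $\bigcup\mathcal F$. For $m<\ell<n$, they are inside $(m,\ell]$ and $(\ell,n]$, respectively.

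**Lemma 5.2:** *Let $B\in\mathcal D_p$, where $p\ge m$, and let $N\ge2$ and $L=p+2N\le n$. Suppose that $\mathcal F$ is inside $(m,n]$, $w(\mathcal F)\le c/2$, and $\psi(B\setminus\bigcup\mathcal F)\le\gamma_n$. Then $B\setminus\bigcup\mathcal F_{\le L}$ is contained in a miss of length $N$ inside $(p,L]$.*

**Proof:** For $p<\ell<L$, put $B_\ell=B\setminus\bigcup\mathcal F_{\le\ell}$. By (3), $B_\ell\in\mathcal D_\ell$. If it were an $\ell$-condition, Lemma 5.1 applied to $\mathcal F_{>\ell}$ would contradict the hypothesis. So $\psi(B_\ell)\le\gamma_\ell$.

We claim that $\Omega\setminus B_\ell$ is an $(\ell-1,\ell+1]$-target. It belongs to $\mathcal C_{\ell+1}$. A family of weight at most $\delta$ inside this interval contains only specks. By (1), removing these specks and $B_\ell$ from an $(\ell-1)$-condition leaves value greater than
$$\gamma_{\ell-1}-\gamma_{\ell-1}/4-\gamma_\ell/4-\gamma_\ell>\gamma_{\ell+1}.$$
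This proves the claim. The targets for $\ell=p+1,p+3,\ldots,L-1$ form the required miss. ∎

The truncation lemma lets us recognize targets using $\nu_{m+1}$.

**Lemma 5.3:** *Let $H\in\mathcal C_p$, where $p\ge m+2$. Suppose that $\nu_{m+1}(b\cap H)>5\delta$ for every trimmed $m$-condition $b$. Then $H$ is an $(m,n]$-target for $n=p+2^{257}$.*

**Proof:** Suppose that $a$ and $\mathcal F$ violate the definition of target. Remove from $a$ the specks of $\mathcal F$ at level $m+1$, obtaining a trimmed $m$-condition $b$. Delete those specks from $\mathcal F$, and delete the first pair of each miss. The resulting family $\mathcal F'$ is inside $(m+1,n]$ and has weight at most $2\delta$. Moreover, $b\cap H\in\mathcal D_p$ and $\psi((b\cap H)\setminus\bigcup\mathcal F')\le\gamma_n$.

Lemma 5.2 with $N=2^{256}$ now gives $\nu_{m+1}(b\cap H)\le4\delta+\delta$, a contradiction. ∎

*Exhaustivity*

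The next lemma is where the absence of lotteries is used, through (2).

**Lemma 5.4:** *Let $E_1,E_2,\ldots\in\mathcal A$ be disjoint, and let $m\ge0$ and $\eta>0$. There is $n>m$ such that, for every sufficiently large $i$, some $(m,n]$-target $H$ satisfies $\nu_0(E_i\cap H)\le\eta$.*

**Proof:** Put $U_q=E_1\cup\cdots\cup E_q$. Let $\mathcal L_q$ be the set of trimmed $m$-conditions $b$ with $\nu_{m+1}(b\cap U_q)<6\delta$. These sets decrease with $q$. By (2), the maximum size of a pairwise incompatible subfamily of $\mathcal L_q$ is finite. It therefore has a constant value $r$, possibly 0, for all $q$ from some $q_0$ on.

For $q\ge q_0$, choose pairwise incompatible $b_{q,1},\ldots,b_{q,r}\in\mathcal L_q$. This family has maximum size in $\mathcal L_{q_0}$ as well. So *every member of $\mathcal L_{q_0}$ is compatible with one of the $b_{q,s}$*.

Choose families $\mathcal F^{q,s}$ above $m+1$, of weight at most $6\delta$, covering $b_{q,s}\cap U_q$. Let $\omega_q(\ell)$ be the total weight of the blocks of level at most $\ell$ in these $r$ families. By diagonalization, there is an infinite set $Q$ along which $\omega_q(\ell)$ converges to a limit $\omega(\ell)$ for every $\ell$. The function $\omega$ is nondecreasing and bounded. Fix $\ell_0\ge m+2$ with $\sup_\ell\omega(\ell)-\omega(\ell_0)<\eta/4$, and define
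$$H_q=U_{q_0}\cup\bigcup_{s\le r}\Big(b_{q,s}\setminus\bigcup\mathcal F^{q,s}_{\le\ell_0}\Big).$$
By (3), each set in parentheses lies in $\mathcal D_{\ell_0}$. Hence all the $H_q$ lie in a single $\mathcal C_p$, with $p\ge m+2$.

Let $b$ be a trimmed $m$-condition. If $b\notin\mathcal L_{q_0}$, then $\nu_{m+1}(b\cap H_q)\ge6\delta$. Otherwise some $b\cap b_{q,s}$ is an $(m+1)$-condition. It is covered by $b\cap H_q$ together with $\mathcal F^{q,s}_{\le\ell_0}$, so Lemma 5.1 gives
$$\nu_{m+1}(b\cap H_q)\ge c-12\delta>5\delta.$$
By Lemma 5.3, all the $H_q$ are $(m,n]$-targets for the same $n$.

Now fix $i>q_0$, so that $E_i$ is disjoint from $U_{q_0}$. Choose $p'\ge\ell_0$ with $E_i\in\mathcal C_{p'}$, choose $N\ge2$ with $r/\log_2N\le\eta/2$, and put $L=p'+2N$. For $q\ge i$, the set $E_i\cap b_{q,s}$ lies in $\mathcal D_{p'}$ and is covered by $\mathcal F^{q,s}$. By Lemma 5.2, applied in a sufficiently long interval, it is covered by $\mathcal F^{q,s}_{\le L}$ and one miss of length $N$. The blocks of level at most $\ell_0$ were removed in defining $H_q$. Therefore
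$$\nu_0(E_i\cap H_q)\le2\big(\omega_q(L)-\omega_q(\ell_0)\big)+r/\log_2N.$$
Since $L$ does not depend on $q$, this is at most $\eta$ for large $q\in Q$. ∎

**Proof of Theorem 3.2:** It remains to derive (b). Put $\nu=\min(1,\nu_0)$. Given a disjoint sequence $(E_i)$ in $\mathcal A$, apply Lemma 5.4 $N$ times in succession. This gives $N$ consecutive intervals such that, for all large $i$, each has a target meeting $E_i$ in a set of value at most $\eta$. The rest of $E_i$ lies in the miss formed by these targets. Thus
$$\limsup_i\nu(E_i)\le N\eta+1/\log_2N.$$
Letting $\eta\to0$ and then $N\to\infty$ shows that $\nu$ is exhaustive. By Lemma 2.2, it extends to an invariant continuous submeasure on $\Sigma$.

Since $\nu(W_j)\le2^{-j}$, the event $\limsup_nZ_n=\limsup_jW_j$ is null. By **Z1**, $\nu$ vanishes on $\Sigma_0$.

For a member of $\Sigma_+$, take $C$ and $I$ from **Z2**. For a sufficiently large $m\ge4$, the set
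$$a=C\setminus\bigcup\{Z_n:n\in I,\ n\le t_m\}$$
is an $m$-condition. Put $a_j=a\setminus(W_{m+1}\cup\cdots\cup W_j)$, and suppose that $a_j$ has a cover of weight less than $2^{-m-6}$. Its specks have level greater than $m$, and its misses have length greater than $2^{2^{m+6}}$. Shorten each miss by deleting its first $m$ pairs, and add the specks $W_{m+1},\ldots,W_j$. This covers $a$ by a family above $m$ of weight less than $2^{-m-5}+2^{-m}<c$, contradicting Lemma 5.1.

So $\nu(a_j)\ge2^{-m-6}$ for all $j$. By continuity, $\bigcap_ja_j$ has positive value, and it is contained in the given member of $\Sigma_+$. ∎

## 6 TWO APPLICATIONS

We first show that Theorem 3.1 fails if $k$-coherence is replaced by all the laws of upper probability.

Let $\mathcal H$ be the countable random 3-uniform hypergraph. It contains every finite 3-uniform hypergraph as an induced substructure, and isomorphisms between its finite substructures extend to automorphisms. Take a proposition $p_{ij}$ for each unordered pair of vertices. Let the theory contain $\neg(p_{hi}\wedge p_{ij}\wedge p_{hj})$ for every hyperedge $\{h,i,j\}$. Thus $\Omega$ consists of the graphs in which no triangle is a hyperedge. The group $G=\mathrm{Aut}(\mathcal H)$ is oligomorphic. Let $T$ be the nonempty event that a fixed triple that is not a hyperedge forms a triangle.

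**Proposition 6.1:** *In this example, for every $k\ge3$, some $k$-model $v$ is positive on every nonempty member of $\mathcal A$. However, every invariant probability measure, and every invariant continuous upper probability measure, vanishes on $T$. No countably additive probability has the same null sets as $v$.*

**Proof:** A nonempty member of $\mathcal A$ contains a nonempty event that specifies the graph on a finite vertex set $F$. Consider an infinite sequence of copies of this event. By the sunflower lemma, infinitely many of their vertex sets have the same pairwise intersection. Two of these copies specify the same graph on that intersection. Take the union of the two specified graphs, with no further edges. Every triangle lies within one of the two vertex sets, so this graph belongs to $\Omega$ and to both copies. Hence only the empty event is provably null from $\Gamma=\emptyset$, and Theorem 3.1 supplies $v$.

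For the remaining claims we use a counting argument of the kind found in [Angel, Kechris, and Lyons 2014; Braunfeld, Jahel, and Marimon 2024]. On $n\ge3$ vertices, make each triple a hyperedge independently with probability $1/2$. A fixed graph with at least $n^2$ triangles avoids all hyperedges with probability at most $2^{-n^2}$, and there are $2^{\binom n2}$ graphs. So there is a hypergraph in which at least half of the triples are not hyperedges, and for which every admissible graph has fewer than $n^2$ triangles.

Embedding it in $\mathcal H$ gives at least $\binom n3/2$ copies of $T$, with each point of $\Omega$ in fewer than $n^2$ of them. By averaging,
$$\inf_{g\in G}\lambda(gT)=0\quad\text{for every probability measure }\lambda.\tag{4}$$
In particular, invariant probabilities vanish on $T$.

If $u$ is a continuous upper probability measure, the probabilities defining it are uniformly countably additive. By the theorem of Bartle, Dunford, and Schwartz [1955], there is then a probability $\lambda$ such that $u(B)\to0$ as $\lambda(B)\to0$. If $u$ is invariant, (4) gives $u(T)=0$.

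Finally, given a countably additive $\lambda$, choose copies $T_i$ of $T$ with $\lambda(T_i)\le2^{-i}$. Then $\limsup_iT_i$ is $\lambda$-null, while continuity gives $v(\limsup_iT_i)\ge v(T)>0$. ∎

The last claim is a negative answer to Maharam's problem. In this example, every invariant continuous submeasure that is positive on $T$ is a counterexample.

When orbits are finite, Theorem 3.2 becomes a characterization by ordinary set covers.

**Corollary 6.2:** *Suppose that every member of $\mathcal A$ has finitely many copies, and let $k\ge3$. A Borel event $B$ is null in some $k$-model iff there are $Z_1,Z_2,\ldots\in\mathcal A$ such that $B\subseteq\limsup_nZ_n$ and $\Omega$ cannot be covered using at most $2^n$ copies of $Z_n$ for each $n$.*

**Proof:** Suppose that $v(B)=0$. By the proof of Proposition 4.2, $B$ lies in the limit superior of a sequence of clopen sets with summable values. Discard an initial segment and group the rest into finite unions $Z_n$ with $v(Z_n)\le4^{-n}/2$. The permitted copies have total value at most $1/2$, so they do not cover $\Omega$.

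Conversely, give each copy of $Z_n$ weight $2^{-n}$. Let $\psi(A)$ be the infimum of the weights of finite covers of $A$, capped at 1. Then $\psi(\Omega)=1$ and $B$ is $\psi$-null. Suppose that $(B_t)$ is an approximate lottery with limit value $\beta$. Choose $s$ with $\psi(B_s\triangle B_t)<\beta/4$ for $t\ge s$. For large $t$, two of the $g_{t,i}$ send $B_s$ to the same set. The corresponding copies of $B_t$ have an intersection with value at least $\psi(B_t)-\beta/2$, a contradiction. So Theorem 3.2 applies. ∎

## 7 CONCLUSION

For oligomorphic symmetry, we have determined what continuity says about null events under each finite level $k\ge3$ of the laws of upper probability. The answer is the same at every level: it excludes fair lotteries, and for countably many events it does nothing more. The full set of laws has strictly stronger consequences, even for a single propositional formula. The infinite cover scheme of Halpern and Pucella therefore affects which events can have positive likelihood at all.

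Two limitations suggest further work. Our construction preserves which events are null, but not the numerical values of $\psi$, so it does not axiomatize linear inequalities between likelihoods in symmetric models. It also uses oligomorphy, so it does not characterize the stationary models. We do not know what should replace the lottery rule for the shift.
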